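# Decentralized Optimization with Constraints and Unknown Delays: The Communication Cost of Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a fixed-step decentralized method must transmit when $M$ agents hold private constraints and their links have constant but unknown delays. Over two-way links, $2(M-1)$ vectors per round suffice. We prove that on a directed graph of girth $g$, every linear projection method that converges for all such delays sends at least $g(M-1)$ vectors per round. This is the exact optimum if and only if the shortest cycles connect the graph. The optimum is therefore $M(M-1)$ on a directed ring and $\sqrt M(M-1)$ on a square directed torus. On every strongly connected graph we determine it within a factor $O(\log M\log\log M)$: it is the weight of a minimum spanning tree in the round-trip metric. The matching method converges at rate $O(1/K)$. The lower bounds rest on showing that the Lagrange multipliers cannot be stored in the nodes and must circulate on the links.

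## 1 Introduction

Consider $M\ge2$ agents at the nodes of a directed graph $\mathcal G$. Node $v$ privately holds a convex function $f^v$ and a convex set $S^v$, and together the agents solve

$$\min_{\mathbf x\in\mathbb R^m}\ \frac1M\sum_{v=1}^M f^v(\mathbf x)\qquad\text{s.t.}\quad \mathbf x\in\bigcap_{v=1}^M S^v.\tag{P}$$

Shahriari-Mehr and Panahi (2024) propose ASY-DAGP for this problem when messages are delayed. Each node takes one gradient and one projection per iteration and broadcasts two vectors, whatever the graph. Their guarantee applies while a measure of the delays, the *delay response*, stays below a threshold.

Could a better design with equally short messages dispense with such a threshold? If not, how long must the messages be? We study this question under very mild asynchrony: all nodes run at the same speed, nothing is lost, and each link has a constant delay unknown to the designer. On undirected graphs, constant delays are known to be manageable (Hatanaka et al., 2018). We show that on directed graphs they have a cost governed by the lengths of the cycles.

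**Algorithmic contribution:** We give a round-trip gradient projection method (RT-GP) that converges for all constant delays with step size $1/L$. Its optimality and consensus gaps are $O(1/K)$. It is assembled from known ideas; what is new is that its traffic is optimal or nearly so on every graph.

**Theoretical contribution:** Our main result is a family of lower bounds on traffic. They hold for all choices of step size, gossip matrices and amount of local memory, and they allow nodes to mix messages linearly. To our knowledge, they are the first bounds showing that one-way links force a decentralized optimization method to use longer messages. They imply that no tuning of ASY-DAGP handles all constant delays on any graph with at least four nodes and no two-way link.

**Paper organization:** Section 2 gives the model and RT-GP. Section 3 states the results, Section 4 outlines the lower bound, and Section 5 works out examples. Earlier work is discussed in Section 6. The supplementary material completes the proofs.

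## 2 Methodology

### 2.1 Problem setup

We make the following assumptions.

1. Each $f^v$ is convex and $L$-smooth.
2. Each $S^v$ is closed and convex.
3. There are a feasible $\mathbf x^*$ and vectors $\mathbf g^v\in\nabla f^v(\mathbf x^*)+\partial I_{S^v}(\mathbf x^*)$ with $\sum_v\mathbf g^v=\mathbf 0$, where $\partial I_S$ denotes the normal cone.
4. $\mathcal G=(\mathcal V,\mathcal E)$ is strongly connected. Self-loops are not counted as links.
5. Link $e$ has a constant delay of $\tau_e\in\mathbb N=\{0,1,\dots\}$ rounds.

A *problem* is an instance of (P), in any dimension $m$, that satisfies 1–3.

In a *linear projection method*, node $v$ stores finitely many vectors as the rows of a matrix $\mathbf s^v$. A link $e$ from $u$ to $v$ carries $\mathbf E_e\mathbf s^u$, where $\mathbf E_e$ has $b_e\ge0$ rows. Let $\mathbf h^v_k$ stack $\mathbf s^v_k$ and the incoming messages $\mathbf E_e\mathbf s^u_{k-\tau_e}$. In round $k$, node $v$ computes

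$$\begin{aligned}\mathbf d^v_k&=\nabla f^v(\mathbf H_v\mathbf h^v_k),&\mathbf z^v_k&=\mathbf C_v\mathbf h^v_k+\mathbf D_v\mathbf d^v_k,\\ \mathbf x^v_k&=\mathrm P_{S^v}(\mathbf z^v_k),&\mathbf s^v_{k+1}&=\mathbf A_v\mathbf h^v_k+\mathbf B_v\mathbf x^v_k+\mathbf F_v\mathbf d^v_k.\end{aligned}\tag{1}$$

The gradient acts row by row, and the *query* $\mathbf z^v_k$ is a single vector. The coefficient matrices are real and may depend on $\mathcal G$ and $L$ in any way. They do not depend on the problem, the round or the delays.

The *traffic* of the method is $N=\sum_e b_e$. To account for broadcasting, we also let $b_v$ be the rank of the stack of all $\mathbf E_e$ leaving $v$. Under Assumption 5 each buffer of ASY-DAGP holds one message, so that algorithm has the form (1) with $b_v=2$.

The node states and the messages in transit form the *configuration*. A *conservation law* is a fixed linear combination of its vectors that no round changes, whatever values $\mathbf d^v$ and $\mathbf x^v$ take. A configuration is *admissible* if all conservation laws vanish on it. This allows for initial conditions such as those of gradient tracking.

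### 2.2 RT-GP algorithm

Let $\mathcal T$ be a tree on $\mathcal V$; its edges need not be links. Write $u\sim v$ for adjacency in $\mathcal T$, and $d_v$ for the degree of $v$ in $\mathcal T$.

For $u\sim v$, node $u$ keeps a vector $\mathbf y^{vu}$, which is forwarded to $v$ along a shortest directed path. It arrives as $\mathbf a^{vu}_k=\mathbf y^{vu}_{k-\theta_{vu}}$. Here $\theta_{vu}$ is the sum of the link delays on the path plus the number of relays. Vectors initially on the path are given negative time indices.

> **Algorithm 1: RT-GP.** In each round, every node $v$ forwards the vectors it relays and computes
>
> $$\mathbf x^v_k=\mathrm P_{S^v}\!\left(\frac{\mathbf p^v_k-\mu\nabla f^v(\mathbf p^v_k)+\sum_{u\sim v}\mathbf a^{vu}_k}{d_v+1}\right),$$
>
> $$\mathbf p^v_{k+1}=\tfrac12\mathbf p^v_k+\tfrac12\mathbf x^v_k,\qquad \mathbf y^{uv}_{k+1}=\tfrac12\mathbf y^{uv}_k+\tfrac12\big(2\mathbf x^v_k-\mathbf a^{vu}_k\big)\quad(u\sim v).$$

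## 3 Communication and convergence guarantees

**Definition 1 (Delay independence).** A linear projection method is *delay-independent* if, for every problem, every $\tau\in\mathbb N^{\mathcal E}$ and every admissible initial configuration, the configuration converges and all $\mathbf x^v_k$ converge to one solution of (P). The least traffic of such a method is $N^*(\mathcal G)$.

**Definition 2 (Graph parameters).** The *girth* $g$ is the length of a shortest directed cycle. The *round-trip weight* $R(\mathcal G)$ is the least weight of a tree on $\mathcal V$ when $\{u,v\}$ weighs $\operatorname{dist}(u,v)+\operatorname{dist}(v,u)$. For nonzero link lengths $\ell\in\mathbb N^{\mathcal E}$, let $g(\ell)$ be the least positive length of a directed cycle. Let $c(\ell)$ be the number of strongly connected components of $(\mathcal V,\{e:\ell_e=0\})$.

We say that *the shortest cycles connect* $\mathcal G$ if the links on cycles of length $g$ form a strongly connected spanning subgraph.

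**Theorem 1 (Lower bounds).** *Every delay-independent method satisfies the following.*

- **(a)** $\sum_e\ell_eb_e\ge g(\ell)\,(c(\ell)-1)$ *for every nonzero* $\ell\in\mathbb N^{\mathcal E}$.
- **(b)** $N\ge\sum_vb_v\ge g(M-1)$.
- **(c)** *If $N=g(M-1)$, then the shortest cycles connect $\mathcal G$.*
- **(d)** $R(\mathcal G)\le12\,N\ln N\,(1+\ln\log_2N)$.

**Theorem 2 (Rates of convergence).** *For $0<\mu\le1/L$, RT-GP is delay-independent. With a minimum-weight tree, its traffic is $R(\mathcal G)$. The averages $\bar{\mathbf x}^v_K=\frac1K\sum_{k<K}\mathbf x^v_k\in S^v$ satisfy*

$$\|\bar{\mathbf x}^u_K-\bar{\mathbf x}^v_K\|\le\frac{2\sqrt{\Theta V_0}}K,\qquad \Big|\sum_v\big(f^v(\bar{\mathbf x}^v_K)-f^v(\mathbf x^*)\big)\Big|\le\frac{V_0}{2\mu K}+\frac{2\sqrt{\Theta V_0}}K\sum_v\|\mathbf g^v\|.$$

*Here $\Theta=\sum_v\sum_{u\sim v}(1+\theta_{vu}/2)$, and $V_0$ is the initial squared distance defined in (8).*

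**Corollary 1.** *For every strongly connected graph,*

$$\max\left\{g(M-1),\ \frac{R(\mathcal G)}{O(\log M\log\log M)}\right\}\le N^*(\mathcal G)\le R(\mathcal G).$$

*Moreover, $N^*(\mathcal G)=g(M-1)$ if and only if the shortest cycles connect $\mathcal G$.*

*Proof.* Combine the theorems, using $N^*\le R\le2M^2$ in (d). The ends of a link on a shortest cycle are at round-trip distance $g$. So $R=g(M-1)$ when those links connect the graph. ∎

**Remark 1.** The cost disappears if either the private constraints or the uncertainty about delays is removed. Fix a root, sum along a tree directed into it, and distribute along a tree directed out of it. This has traffic $2(M-1)$.

- Without constraints, it implements $\mathbf x_{k+1}=\frac12\mathbf x_k+\frac1{2M}\sum_v(I-\mu\nabla f^v)(\mathbf x_{k-\theta_v})$, a damped form of the method of Mishchenko et al. (2020).
- With known delays, nodes can hold values back until all lags equal one number $\theta$. They can then run $\mathbf s_{k+1}=\frac12\mathbf s_k+\frac12T(\mathbf s_{k-\theta})$, where $T$ is the nonexpansive product-space map of Davis and Yin (2017), which needs one network average.

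Both iterations converge by the telescoping argument of Appendix E.

**Remark 2.** Theorem 1 concerns methods of the form (1) that converge from every admissible configuration. It does not cover methods that measure the delays and reconfigure themselves, use vanishing steps, or project several times per round.

## 4 Proof outline of Theorem 1

### 4.1 The characteristic polynomial

Take $m=1$ and $f^v=0$. Replace each projection by a gain, $x^v=\delta_vz^v$ with $\delta_v\in[0,1]$, and replace the delay of link $e$ by a complex factor $t_e$. Then (1) multiplies the node states by a matrix $\mathbf J(t,\delta)$. Set

$$\chi(z,t,\delta)=\det\big(z\mathbf I-\mathbf J(t,\delta)\big).$$

This polynomial is monic in $z$ and has three further properties.

- **(P1)** It is affine in each $\delta_v$, which enters $\mathbf J$ through a term of rank at most one.
- **(P2)** Its degree in $t_e$ is at most $b_e$, since the coefficient of $t_e$ in $\mathbf J$ has rank at most $b_e$. Likewise, $\chi(z,w\mathbf 1,\delta)$ has degree at most $\sum_vb_v$ in $w$.
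- **(P3)** The exponent of each monomial in $t$ is a sum of directed cycles. Indeed, multiplying every $t_{u\to v}$ by $\phi_v/\phi_u$, for arbitrary nonzero scalars $\phi_v$, is a similarity transformation of $\mathbf J$. So each exponent has equal in-degree and out-degree at every node.

### 4.2 Where the multipliers are stored

Call a node *pinned* if $S^v=\{0\}$. When $c$ nodes are pinned, the multipliers have $c-1$ degrees of freedom, and each contributes an eigenvalue $1$.

Such an eigenvalue could come from an integrator inside a node, as in dual ascent. Alternatively, it could come from a signal travelling around the network. Appendix C shows that delay independence forces at least $c-1$ eigenvalues of the second kind. The precise statement is as follows.

**Proposition 1.** *For a delay-independent method and a nonzero $\ell\in\mathbb N^{\mathcal E}$, there is a polynomial $Q$ such that*

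1. *$Q(w)=1+O(w^{g(\ell)})$ as $w\to0$;*
2. *$Q$ has no zero in the open unit disc;*
3. *$Q$ vanishes to order at least $c(\ell)-1$ at $w=1$;*
4. *$\deg Q\le\sum_e\ell_eb_e$, and $\deg Q\le\sum_vb_v$ if $\ell=\mathbf 1$.*

### 4.3 Establishing Theorem 1

Write $Q(w)=\prod_{i=1}^{\deg Q}(1-\omega_iw)$ and $\gamma=g(\ell)$. Property 2 gives $|\omega_i|\le1$. Expanding $\log Q$ and using property 1 gives $\sum_i\omega_i^j=0$ for $1\le j<\gamma$. Consider the harmonic function

$$F(\omega)=\operatorname{Re}\Big(1+2\sum_{j=1}^{\gamma-1}(1-j/\gamma)\,\omega^j\Big).$$

On the unit circle it is the Fejér kernel $\gamma^{-1}|1+\omega+\dots+\omega^{\gamma-1}|^2$. Hence $F\ge0$ on the closed disc, and $F(1)=\gamma$. By property 3,

$$\deg Q=\sum_iF(\omega_i)\ge g(\ell)\,(c(\ell)-1).\tag{2}$$

Property 4 now gives (a), and the choice $\ell=\mathbf 1$ gives (b). Appendix D derives (c) from the case of equality in (2), and (d) from (a).

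## 5 Examples

In the following graphs every link lies on a shortest cycle, so Corollary 1 is exact.

| Graph | Girth | $N^*$ |
|---|---|---|
| Any connected graph with two-way links | $2$ | $2(M-1)$ |
| Directed torus $\mathbb Z_n^d$, with links $x\to x+e_i$ | $n$ | $M^{1/d}(M-1)$ |
| Directed ring | $M$ | $M(M-1)$ |

**Single links:** On the ring, the indicator $\ell$ of one link has $c(\ell)=M$. So *every* link must carry at least $M-1$ vectors, however wide the others are.

**Small girth:** Add one reverse link to a ring with $M\ge3$, so that $g=2$. Applying (a) to the $M-1$ remaining one-way links gives $N^*\ge(M-1)(M-2)$, while $R=M(M-2)+2$.

**Existing methods:** ASY-DAGP has $\sum_vb_v=2M$, which is below $g(M-1)$ when $g\ge3$ and $M\ge4$. It is then not delay-independent for any parameters. This does not contradict its guarantee, which restricts the delays. A method that broadcasts one vector per node is not delay-independent on any graph with $M\ge3$.

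## 6 Related works

**Synchronous algorithms and lower bounds:** DAGP (Shahriari-Mehr and Panahi, 2022) addresses (P) on directed graphs without delays. The closest lower bounds concern *minimal lifting*: a frugal splitting of $M$ monotone operators must store at least $M-1$ vectors (Ryu, 2020; Malitsky and Tam, 2023; Morin et al., 2022). Our model and Appendix B follow that line of work. Those bounds count total memory and do not involve the graph. Ours allow any finite memory and count transmitted vectors. Liang et al. (2023) bound iteration complexity on directed graphs, and Tyurin (2026) bounds running time under given bandwidths. Here, insufficient bandwidth rules out convergence itself.

**Asynchronous algorithms:** Hannah and Yin (2016) and Even et al. (2021) choose step sizes from the delays. Wu et al. (2023) obtain delay-free parameters for methods whose limits are approximate solutions. Hatanaka et al. (2018) handle arbitrary constant delays on undirected graphs using the scattering variables of Anderson and Spong (1989). RT-GP combines that idea with a gradient version of edge-based Peaceman–Rachford splitting (see Bastianello et al., 2021), and relays the messages.

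**Mathematical tools:** Treating delays as independent complex variables is classical (Hale et al., 1985). The rotating orbits in Appendix C resemble the cycles of Goujaud et al. (2023). Lemma 1 belongs to the local theory of stable polynomials (see Knese, 2015). The use of the Fejér kernel on power sums is standard in Turán's method (Montgomery, 1994, Ch. 5). Lemma 2 is a version of the region growing of Seymour (1995). We prove the forms we need.

## 7 Conclusion

With private constraints and unknown constant delays, a linear projection method must pay, up to a logarithmic-type factor, for a spanning tree of round trips. When the shortest cycles connect the graph, it pays exactly that amount, and mixing messages gains nothing over forwarding them. We do not know whether the factor $O(\log M\log\log M)$ can be removed on the remaining graphs.

# Supplementary Material

## A Mathematical notation

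For $\ell\in\mathbb N^{\mathcal E}$, we write $w^\ell=(w^{\ell_e})_e$, with $0^0=1$. The order of vanishing of a function at $1$ is denoted $\operatorname{ord}$.

For $U\subseteq\mathcal V$, let $\delta^U$ equal $0$ on $U$ and $1$ elsewhere, and put $\chi_U(z,t)=\chi(z,t,\delta^U)$. These gains are the projections of the *pinned problem*, in which $m=1$, all $f^v=0$, $S^v=\{0\}$ on $U$, and $S^v=\mathbb R$ elsewhere.

We use Hurwitz's theorem in one or several variables: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

In Appendices B–D the method is delay-independent.

## B Analysis of fixed points

Fix $\tau$. Suppose that $f^1(\mathbf x)=-\langle\mathbf c,\mathbf x\rangle$ and the other objectives vanish. Then every operation in (1) except the projection acts on each of the $m$ coordinates separately.

Let $\mathcal I$ be the space of admissible configurations for one coordinate. Let $\mathcal R$ consist of the triples $(x,n,c)\in\mathbb R^M\times\mathbb R^M\times\mathbb R$ for which some $s\in\mathcal I$ makes the queries $x+n$ and is reproduced when the projections return $x$. This is a linear space. We claim that, for some weights $\lambda_v>0$,

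$$\mathcal R=\Big\{(x,n,c):\ x\in\mathbb R\mathbf 1,\ \ \sum_v\lambda_vn_v=c\Big\}.\tag{3}$$

First, suppose $(x,0,c)\in\mathcal R$. Let every $S^v$ be one compact interval with all entries of $x$ in its interior. Then $s$ is a fixed point for this problem, so the entries of $x$ equal one solution. Hence $x\in\mathbb R\mathbf 1$ and $c=0$.

Next, take $m=M$, $\mathbf c=\mathbf 1$, and let $S^v$ be the hyperplane orthogonal to $e_v$. A run converges to a fixed point with $\mathbf x^v=\mathbf 0$ and $\mathbf z^v=\rho_ve_v$ for some scalars $\rho_v$. Its $v$-th coordinate gives $(0,\rho_ve_v,1)\in\mathcal R$. If $\rho_v\le0$, this triple would give a fixed point at $0$ for the problem of minimizing $-x$ with all sets equal to $[0,1]$, which is impossible. So $\lambda_v=1/\rho_v$ is positive, and $(0,n,\lambda^Tn)\in\mathcal R$ for every $n$.

Subtracting this last triple from any $(x,n,c)\in\mathcal R$ and using the first observation proves the inclusion "$\subseteq$" in (3). The problem with zero objectives and all $S^v=\{1\}$ supplies an element with $x=\mathbf 1$, which gives equality.

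Now let $\mathcal J(\delta)$ be the linear update of the configuration when all $f^v=0$ and $x^v=\delta_vz^v$. It preserves $\mathcal I$ and induces the identity on the quotient by $\mathcal I$. Let $\mathcal N\subseteq\mathcal I$ consist of its fixed points whose queries all vanish. This space does not depend on $\delta$.

The fixed points of $\mathcal J(\delta^U)$ in $\mathcal I$, modulo $\mathcal N$, correspond to the triples $(x,n,0)\in\mathcal R$ with $x=0$ on $U$ and $n=0$ off $U$. By (3), these form a space of dimension $1$ if $U=\emptyset$, and $|U|-1$ otherwise. The powers of $\mathcal J(\delta^U)$ converge on $\mathcal I$, because they describe runs on the pinned problem. So the eigenvalue $1$ is semisimple on $\mathcal I$.

For $\tau=0$, the characteristic polynomial of $\mathcal J(\delta^U)$ is $\chi_U(z,\mathbf 1)$. Thus $\alpha(U)=\operatorname{ord}\chi_U(\cdot,\mathbf 1)$ satisfies, for a constant $\alpha_0$,

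$$\alpha(\emptyset)=\alpha_0+1,\qquad\alpha(U)=\alpha_0+|U|-1\quad(U\ne\emptyset).\tag{4}$$

## C Proof of Proposition 1

### Step one: stability for all gains

Fix $\tau$ and $\delta\in(0,1)^M$. We show that the map induced by $\mathcal J(\delta)$ on $\mathcal I/\mathcal N$ has no eigenvalue on the unit circle.

Suppose otherwise. After complexification, $\mathcal J(\delta)s=zs+s'$ with $|z|=1$, $s\in\mathcal I\setminus\mathcal N$ and $s'\in\mathcal N$. Along the orbit of $s$, the queries are $z^k\zeta_v$ for some $\zeta_v\in\mathbb C$.

Identify $\mathbb C$ with $\mathbb R^2$. Take zero objectives, and let $S^v$ be the disc of radius $\delta_v|\zeta_v|$ about the origin. Projection onto this disc multiplies $z^k\zeta_v$ by exactly $\delta_v$. So the orbit is a run of the method and must converge, which forces $z=1$ and $s'=0$.

Apply (3) to the real and imaginary parts. All $\delta_v\zeta_v$ equal one number $\xi$, and $\xi\sum_v\lambda_v(1-\delta_v)/\delta_v=0$. Thus $\xi=0$ and $s\in\mathcal N$, a contradiction.

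At the corner $\delta^{\{1\}}$, the powers of $\mathcal J$ converge on $\mathcal I$ and the fixed space is $\mathcal N$, by Appendix B. The induced map therefore has spectral radius below $1$ there. By continuity and connectedness, the same holds on the whole open cube. Hence $\mathcal J(\delta)$ has spectral radius at most $1$ on the closed cube.

A zero $z\neq0$ of $\chi(z,z^{-\tau},\delta)$ gives a solution proportional to $z^k$, so it is an eigenvalue of $\mathcal J(\delta)$. We conclude that

$$\chi(z,z^{-\tau},\delta)\ne0\qquad\text{for }|z|>1,\ \tau\in\mathbb N^{\mathcal E},\ \delta\in[0,1]^M.\tag{5}$$

### Step two: from delays to the polydisc

We strengthen (5) to

$$\chi(z,t,\delta)\ne0\qquad\text{for }|z|>1,\ \max_e|t_e|\le1,\ \delta\in[0,1]^M.\tag{6}$$

Fix $\delta$ and omit it from the notation. Letting all $\tau_e\to\infty$ in (5) shows, by Hurwitz's theorem, that $\chi(z,0)\ne0$ for $|z|>1$. So $r(z,t)=\chi(z,t)/\chi(z,0)$ is a polynomial in $t$ whose coefficients are rational in $z$ and holomorphic on $|z|>1$, including at infinity.

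Take $z_0$ on the unit circle that is neither a root of unity nor a zero of $\chi(\cdot,0)$. Take $\sigma\in\mathbb N^{\mathcal E}$, and let $n\to\infty$ along integers with $z_0^n\to1$. For $z=z_0e^{u/n}$ and $\tau=\sigma+n\mathbf 1$,

$$r(z,z^{-\tau})\to r(z_0,e^{-u}z_0^{-\sigma})$$

locally uniformly on $\operatorname{Re}u>0$. The limit tends to $1$ as $\operatorname{Re}u\to\infty$, so by (5) it has no zeros. Therefore $w\mapsto r(z_0,wz_0^{-\sigma})$ is zero-free in the open unit disc.

Expand $-\log r(z,wt)=\sum_{j\ge1}p_j(z,t)w^j/j$. The coefficient $p_j$ is the $j$-th power sum of the at most $N$ inverse roots in $w$. It is also a polynomial in $t$ and in the coefficients of $r$. We have just shown that $|p_j(z_0,z_0^{-\sigma})|\le N$.

The points $z_0^{-\sigma}$ are dense in the torus. So the maximum principle gives $|p_j(z_0,t)|\le N$ on the closed polydisc. For fixed $t$, the rational function $p_j(\cdot,t)$ is then bounded by $N$ on a dense subset of the circle. It has no pole on the circle, and the maximum principle extends the bound to $|z|>1$.

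The logarithmic series thus converges for $|w|<1$. This proves (6) on the open polydisc. The closed polydisc follows by continuity of the roots of the monic polynomial $\chi(\cdot,t)$.

### Step three: constructing the polynomials

Fix $\ell$. For $U\subseteq\mathcal V$, define

$$q_U(z,w)=\frac{\chi_U(z,w^\ell)}{\chi_U(z,0^\ell)},\qquad\beta(U)=\operatorname{ord}\chi_U(\cdot,0^\ell).$$

Thus $\beta(U)$ counts the eigenvalues $1$ that are present when all links of positive length are cut.

For $|z|>1$, the polynomial $q_U(z,\cdot)$ has constant term $1$ and bounded degree. By (6), it has no zero in the unit disc. Its coefficients are therefore bounded uniformly in $z$. Being rational in $z$, they have no pole at $z=1$. We may thus define

$$Q_U(w)=q_U(1,w).$$

This polynomial has properties 1, 2 and 4 of Proposition 1, by (P3), Hurwitz's theorem and (P2), respectively. Lemma 1, applied to $(s,u)\mapsto q_U(e^s,e^{-u})$, gives

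$$\operatorname{ord}Q_U=\operatorname{ord}q_U(\cdot,1)=\alpha(U)-\beta(U).\tag{7}$$

### Step four: pinning a node creates no local integrator

We claim that $\varepsilon_v=\beta(\{v\})-\beta(\emptyset)$ is at most $0$ for every $v$.

By (P1) and (6), no convex combination of $\chi_{\{v\}}$ and $\chi_\emptyset$ vanishes for $|z|>1$ and $|w|<1$. On this domain the ratio

$$\frac{\chi_{\{v\}}(z,w^\ell)}{\chi_\emptyset(z,w^\ell)}=(z-1)^{\varepsilon_v}h(z)\,\frac{q_{\{v\}}(z,w)}{q_\emptyset(z,w)}$$

therefore omits the negative real numbers. Here $h$ is rational, finite and nonzero at $1$. Omitting the negative reals is preserved by positive scaling. By Hurwitz's theorem, it also passes to nonconstant limits.

Suppose $\varepsilon_v\ge1$. Put $z=e^{\eta s}$, divide by $\eta^{\varepsilon_v}$, and let $\eta\downarrow0$. The limit is $h(1)s^{\varepsilon_v}Q_{\{v\}}(w)/Q_\emptyset(w)$. By (4) and (7), the quotient $Q_{\{v\}}/Q_\emptyset$ has order $-1-\varepsilon_v$ at $w=1$.

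Now put $w=e^{-\eta u}$, multiply by $\eta^{1+\varepsilon_v}$, and let $\eta\downarrow0$ again. We find that, for some $C\ne0$,

$$C\,s^{\varepsilon_v}u^{-1-\varepsilon_v}$$

omits the negative reals on $\operatorname{Re}s>0$, $\operatorname{Re}u>0$. But its argument ranges over an interval of length $(2\varepsilon_v+1)\pi\ge3\pi$. This contradiction proves the claim.

### Step five: counting

Let $U$ contain one node from each of the $c(\ell)$ strongly connected components of the zero-length links. The matrix $\mathbf J(0^\ell,\delta)$ is block triangular over these components, and each diagonal block depends only on the gains of its own nodes. Hence

$$\beta(U)=\beta(\emptyset)+\sum_{v\in U}\varepsilon_v\le\beta(\{v_0\})\qquad\text{for any }v_0\in U.$$

By (4) and (7),

$$\operatorname{ord}Q_U\ge\alpha(\{v_0\})+c(\ell)-1-\beta(\{v_0\})=\operatorname{ord}Q_{\{v_0\}}+c(\ell)-1\ge c(\ell)-1.$$

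So $Q=Q_U$ also has property 3. ∎

## D Completing Theorem 1

### Part (c)

Let $\ell=\mathbf 1$, so that $U=\mathcal V$, and suppose $N=g(M-1)$. Then (2) is an equality and $\deg Q=N$. Each $\omega_i$ is therefore $1$ or a zero of $F$. Since $F$ is positive in the open disc, its zeros in the closed disc are $g$-th roots of unity. Thus $\sum_i\omega_i^g=N$.

Let $\mathcal E_g$ be the set of links on shortest cycles. Repeat the construction of $Q_U$ in Step three with $t_e=w$ on $\mathcal E_g$ and $t_e=0$ elsewhere. It gives a polynomial $Q'$ of degree at most $\sum_{e\in\mathcal E_g}b_e$, with no zero in the open disc.

By (P3), $Q'$ and $Q$ agree through order $w^g$. So the $g$-th power sum of the inverse roots of $Q'$ is also $N$, which requires $\deg Q'\ge N$. Consequently $b_e=0$ off $\mathcal E_g$. If $\mathcal E_g\ne\mathcal E$, apply (a) to the indicator $\ell$ of $\mathcal E\setminus\mathcal E_g$ to obtain $c(\ell)=1$. ∎

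### Part (d)

Let $H$ be the multigraph on $\mathcal V$ with $b_e$ copies of each link $e$. It has $N$ edges. For a set $X$ of its edges, apply (a) to the indicator of the links having no copy in $H-X$, if there are any. This shows that $H-X$ has at most $|X|+1$ strongly connected components. In particular, $H$ is strongly connected.

Put $\Lambda=2+2\ln\log_2N$, and split $H$ recursively. Consider a strongly connected piece $W$ with at least two nodes, $h_W$ edges and diameter $\Delta_W$. Remove the set $X_W$ given by Lemma 2, and continue with the strongly connected components that remain.

Each such component lies inside or outside the set $B$ of that lemma. Those inside have at most $y_W$ edges in total, and those outside have at most $h_W-y_W$. Their edge counts $h_j$ therefore satisfy

$$\sum_jh_j\ln h_j\le y_W\ln y_W+(h_W-y_W)\ln h_W=h_W\ln h_W-y_W\ln(h_W/y_W).$$

Telescoping over all pieces and using Lemma 2 gives

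$$\sum_W\Delta_W|X_W|\le3\Lambda N\ln N.$$

For $r\ge0$, let $X(r)$ be the union of the sets $X_W$ with $2\Delta_W>r$. A strongly connected component of $H-X(r)$ that lies in such a piece $W$ also lies in one of its children. Descending from $H$, we see that each component is a single node or lies in a piece with $2\Delta_W\le r$. Its nodes are therefore within round-trip distance $r$ of each other in $\mathcal G$.

Let $c_r$ be the number of components of the undirected graph that joins nodes at round-trip distance at most $r$. We have shown that $c_r-1\le|X(r)|$. By Kruskal's algorithm, a minimum spanning tree has exactly $c_r-1$ edges heavier than $r$. Hence

$$R(\mathcal G)=\int_0^\infty(c_r-1)\,dr\le\sum_W2\Delta_W|X_W|\le6\Lambda N\ln N.\qquad∎$$

## E Convergence analysis of RT-GP

The method has the form (1). Each tree edge contributes its round-trip distance to the traffic.

### Step one: fixed points

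At a fixed point, $\mathbf p^v=\mathbf x^v$ and $\mathbf y^{uv}+\mathbf y^{vu}=2\mathbf x^v=2\mathbf x^u$ for $u\sim v$. So all $\mathbf x^v$ equal one point $\mathbf x^*$, and $\mathbf y^{vu}=\mathbf x^*+\mu\boldsymbol\phi^{vu}$ with $\boldsymbol\phi^{uv}=-\boldsymbol\phi^{vu}$.

The projection step says that $\mathbf g^v=\sum_{u\sim v}\boldsymbol\phi^{vu}$ lies in $\nabla f^v(\mathbf x^*)+\partial I_{S^v}(\mathbf x^*)$. These vectors sum to zero, so $\mathbf x^*$ solves (P). Conversely, every zero-sum family is the divergence of a flow on $\mathcal T$, so Assumption 3 provides a fixed point.

Fix one, and let tildes denote deviations from it. The function $\Phi^v(\mathbf x)=f^v(\mathbf x)-f^v(\mathbf x^*)-\langle\mathbf g^v,\mathbf x-\mathbf x^*\rangle$ is convex and nonnegative on $S^v$.

### Step two: descent

Omit the indices $v$ and $k$. For some $\mathbf n\in\partial I_S(\mathbf x)$, the projection step gives

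$$\sum_u(\tilde{\mathbf a}^u-\tilde{\mathbf x})=\mu\big(\nabla f(\mathbf p)+\mathbf n-\mathbf g\big)+\mathbf x-\mathbf p.$$

Convexity, smoothness and $\langle\tilde{\mathbf x},\mathbf n\rangle\ge0$ give

$$\langle\tilde{\mathbf x},\nabla f(\mathbf p)+\mathbf n-\mathbf g\rangle\ge\Phi(\mathbf x)-\tfrac L2\|\mathbf x-\mathbf p\|^2.$$

Now use $\|2\tilde{\mathbf x}-\tilde{\mathbf a}\|^2=\|\tilde{\mathbf a}\|^2-4\langle\tilde{\mathbf x},\tilde{\mathbf a}-\tilde{\mathbf x}\rangle$ and $2\langle\tilde{\mathbf x},\mathbf x-\mathbf p\rangle=\|\tilde{\mathbf x}\|^2-\|\tilde{\mathbf p}\|^2+\|\mathbf x-\mathbf p\|^2$. Since $\mu L\le1$,

$$\sum_u\|2\tilde{\mathbf x}-\tilde{\mathbf a}^u\|^2+2\|\tilde{\mathbf x}\|^2\le\sum_u\|\tilde{\mathbf a}^u\|^2+2\|\tilde{\mathbf p}\|^2-4\mu\Phi(\mathbf x).$$

Define

$$V_k=2\sum_v\|\tilde{\mathbf p}^v_k\|^2+\sum_v\sum_{u\sim v}\Big(\|\tilde{\mathbf y}^{vu}_k\|^2+\frac12\sum_{i=1}^{\theta_{vu}}\|\tilde{\mathbf y}^{vu}_{k-i}\|^2\Big).\tag{8}$$

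In one round, each delay sum changes by $\frac12(\|\tilde{\mathbf y}^{vu}_k\|^2-\|\tilde{\mathbf a}^{vu}_k\|^2)$. Applying the parallelogram law to the two midpoint updates yields

$$V_{k+1}\le V_k-2\mu\sum_v\Phi^v(\mathbf x^v_k)-2\|\mathbf p_{k+1}-\mathbf p_k\|^2-\|\mathbf y_{k+1}-\mathbf y_k\|^2.\tag{9}$$

So the configuration is bounded and its increments tend to zero. By continuity, any cluster point is a fixed point. Applying (9) with that fixed point shows that the whole sequence converges.

### Step three: rates

Let $\mathbf m^{vu}_k=\tilde{\mathbf y}^{vu}_k+\frac12\sum_{i=1}^{\theta_{vu}}\tilde{\mathbf y}^{vu}_{k-i}$. Then

$$\mathbf m^{vu}_{k+1}-\mathbf m^{vu}_k=\mathbf x^u_k-\tfrac12(\mathbf a^{uv}_k+\mathbf a^{vu}_k).$$

Thus, for $u\sim v$, the difference $\mathbf x^u_k-\mathbf x^v_k$ is the increment of $\mathbf m^{vu}_k-\mathbf m^{uv}_k$. By Cauchy–Schwarz, $\sum_v\sum_{u\sim v}\|\mathbf m^{vu}_k\|\le\sqrt{\Theta V_k}\le\sqrt{\Theta V_0}$. Summing over $k<K$ and along a path of $\mathcal T$ gives the consensus bound.

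By (9) and convexity, $0\le\sum_v\Phi^v(\bar{\mathbf x}^v_K)\le V_0/(2\mu K)$. Since $\sum_v\mathbf g^v=\mathbf 0$,

$$\sum_v\big(f^v(\bar{\mathbf x}^v_K)-f^v(\mathbf x^*)\big)=\sum_v\Phi^v(\bar{\mathbf x}^v_K)+\sum_v\langle\mathbf g^v,\bar{\mathbf x}^v_K-\bar{\mathbf x}^1_K\rangle.$$

The bound on the optimality gap follows. ∎

## Lemmas

**Lemma 1 (Equal orders).** *Let $G(s,u)$ be holomorphic near $(0,0)$, with no zero there for $\operatorname{Re}s>0$, $\operatorname{Re}u>0$. If $G(\cdot,0)$ and $G(0,\cdot)$ vanish at $0$ to finite orders $i$ and $j$, then $i=j$.*

*Proof.* Suppose $i\ne j$; both are then positive. The Newton polygon of $G$ runs from $(i,0)$ to $(0,j)$, so one of its edges has a normal $(a,b)$ of unequal positive integers. By symmetry, assume $a>b$.

For a suitable $d$, the functions $\eta^{-d}G(\eta^as,\eta^bu)$ converge as $\eta\downarrow0$ to the polynomial $G_0$ formed by the terms on that edge. By Hurwitz's theorem, $G_0$ has no zero with $\operatorname{Re}s>0$ and $\operatorname{Re}u>0$.

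Since $G_0$ has at least two monomials, it has a zero $(s_0,u_0)$ with $s_0u_0\ne0$. By weighted homogeneity, it vanishes at $(e^{\mathrm ia\psi}s_0,e^{\mathrm ib\psi}u_0)$ for all real $\psi$. The second entry has positive real part on an interval of $\psi$ of length $\pi/b$. On that interval the first entry turns through an angle $a\pi/b>\pi$, so it too has positive real part somewhere. This is a contradiction. ∎

**Lemma 2 (Region growing).** *Let $W$ be a strongly connected multigraph with at least two nodes, $h\le N$ edges and diameter $\Delta$. Let $\Lambda=2+2\ln\log_2N$. Possibly after reversing all edges, there is a nonempty proper node set $B$ such that the set $X$ of edges leaving $B$ and the number $y$ of edges with tail in $B$ satisfy*

$$\Delta|X|\le3\Lambda\,y\ln(h/y).$$

*Proof.* If $\Delta=1$, let $B$ be a single node of least out-degree. Then $|X|\le y\le h/2$, which suffices.

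Otherwise choose $u,v$ with $\operatorname{dist}(u,v)=\Delta$, and put $I=\lfloor\Delta/2\rfloor\ge\Delta/3$. No edge has both its tail at distance less than $I$ from $u$ and its head at distance less than $I$ to $v$. So, after reversing all edges and exchanging $u$ and $v$ if necessary, at most $h/2$ edges have the first property.

For $1\le i\le I$, let $B_i$ be the set of nodes at distance less than $i$ from $u$. Let $y_i$ count the edges with tail in $B_i$, and put $y_0=0$. At most $y_i-y_{i-1}$ edges leave $B_i$. Define

$$\varphi_i=\ln(h/y_i)\in[\ln2,\ln h],\qquad \kappa_i=\frac{y_i-y_{i-1}}{y_i\varphi_i}.$$

Every $\kappa_i$ is at most $2$. For $i\ge2$, the inequality $1-y_{i-1}/y_i\le\varphi_{i-1}-\varphi_i$ also gives $\kappa_i\le\varphi_{i-1}/\varphi_i-1$. Since $\min(x,2)\le2\ln(1+x)$ for $x\ge0$,

$$\sum_{i=1}^I\kappa_i\le2+2\ln(\varphi_1/\varphi_I)\le\Lambda.$$

Some $i$ therefore has $\kappa_i\le\Lambda/I\le3\Lambda/\Delta$, and we take $B=B_i$. ∎
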